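# How Tight Can Certified Defenses Be? A Sharp Guarantee for Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghunathan, Steinhardt and Liang bound the worst-case margin of a network with one hidden layer, over an $\ell_\infty$ ball of radius $\epsilon$, by the clean margin plus a slack $\epsilon L$. Here $L$ is the value of a semidefinite program. The entire slack can be wasted, and the known approximation guarantee compares $L$ only with another upper bound. How close to the *true* worst case can an efficient certificate stay on every network? We show that a certificate based on two moments per hidden unit is never worse than theirs. For convex activations such as ReLU, it exceeds the true worst case by at most $\frac45\epsilon L$. If the comparison is with attacks of radius $R\epsilon$, the constant drops to $\frac12+e^{-\Omega(R^2)}$. For ReLU, these bounds are attained to any fixed accuracy with polylogarithmically many passes through the network per input. We also prove a matching lower bound: unless P = NP, the best constant achievable in polynomial time is $\frac12+e^{-\Theta(R^2)}$.

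## 1 Introduction

An attack on a classifier gives a lower bound on its adversarial loss, and a certificate gives an upper bound. When the two are far apart, we cannot tell whether the attack is weak or the certificate is loose. We would like an attack and a certificate that are guaranteed to be close.

Let $f$ be the margin of an incorrect class over the correct one, and let $F(\epsilon)$ be its maximum within $\ell_\infty$ distance $\epsilon$ of an input $x$. For networks with one hidden layer, Raghunathan et al. (2018a) proved
$$F(\epsilon)\le f_{\rm QP}(x)\le f_{\rm SDP}(x)=f(x)+\epsilon L,$$
where $f_{\rm QP}$ maximizes over all activation patterns and $f_{\rm SDP}$ is its semidefinite relaxation. Wang et al. (2022) showed that the second inequality increases the slack by at most Grothendieck's constant. However, the first inequality alone can lose all of $\epsilon L$. A multiplicative guarantee on $F$ is out of reach, because approximating the maximum of a two-layer ReLU network within any factor is NP-hard (Froese et al., 2026).

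We therefore measure error as a fraction of the slack. A certificate $U$ has *looseness $\kappa$ at dilation $R\ge1$* if, for every network, input and radius,
$$F(\epsilon)\le U\le F(R\epsilon)+\kappa\,\epsilon L. \tag{1}$$
The bound $f_{\rm SDP}$ has looseness $1$. Many later certificates are tighter in experiments, but to our knowledge none that runs in polynomial time was known to have looseness below $1$.

This paper has three results.

1. **A two-sided bound (Theorem 1).** For convex activations, looseness $\frac45$ is achievable at $R=1$, and $\frac12+e^{-2(R-1)^2/\pi}$ at $R>1$. For every activation allowed by Raghunathan et al., looseness $0.97$ is achievable at $R=1$. Only units that are nonlinear near $x$ contribute to the error.
2. **A nearly linear-time algorithm (Theorem 2).** For ReLU, one solution of the program defining $L$ serves as a preconditioner for all inputs.
3. **Optimality (Theorem 3).** For ReLU, looseness $\frac12+e^{-CR^2}$ is NP-hard to achieve, where $C$ is an absolute constant.

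**Notation.** We write $W_j$ for the $j$th row of $W$, viewed as a column vector, and $\|a\|_Q=\sqrt{a^\top Qa}$. The variable $g$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$. We set $\gamma=\mathbb E|g|=\sqrt{2/\pi}$ and $z_+=\max(z,0)$.

## 2 Setup

**Networks.** We consider margins
$$f(x)=\sum_{j=1}^m v_j\,\sigma(W_j^\top x+b_j),\qquad x\in\mathbb R^d,$$
where $\sigma$ is nondecreasing and 1-Lipschitz. This is the class of Raghunathan et al. (2018a), with biases added. Put $a_j=\frac12v_jW_j$ and $a_0=\sum_{j=1}^m a_j$. For a fixed input $x$, define
$$\psi_j(z)=2\sigma(W_j^\top x+b_j+z)-2\sigma(W_j^\top x+b_j)-z.$$
Each $\psi_j$ is 1-Lipschitz, vanishes at $0$, and is convex if $\sigma$ is. We have
$$f(x+\delta)=f(x)+a_0^\top\delta+\frac12\sum_{j=1}^m v_j\psi_j(W_j^\top\delta). \tag{2}$$

**Attacks.** The attacker knows $f$, and its optimal value is $F(\epsilon)=\max_{\|\delta\|_\infty\le\epsilon}f(x+\delta)$. It succeeds if this value is positive.

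**The slack.** For $S\subseteq\{0,\dots,m\}$, let
$$K(S)=\max_{Q\succeq0,\ Q_{ii}\le1}\ \sum_{j\in S}\|a_j\|_Q,\qquad L=K(\{0,\dots,m\}).$$
This $L$ is the constant in $f_{\rm SDP}$. Indeed, the objective defining $f_{\rm QP}$ is $\frac12t^\top W^\top\mathrm{diag}(v)(\mathbf 1+s)=\sum_{j=0}^m s_ja_j^\top t$ with $s_0=1$. The relaxation replaces all $s_j$ and $t_i$ by vectors of length at most one, and optimizing over the $s_j$ leaves $L$. We assume $L>0$.

By Cauchy–Schwarz, any random vector $r$ with $\mathbb Er_i^2\le\rho^2$ for all $i$ satisfies
$$\sum_{j\in S}\mathbb E|a_j^\top r|\le\rho\,K(S). \tag{3}$$

**Unstable units.** Let $J_R$ be the set of units $j\ge1$ for which $\psi_j$ is not affine on $\{|z|\le R\epsilon\|W_j\|_1\}$. Write $K_R=K(J_R)$ and $K_R^\pm=K(\{j\in J_R:\pm v_j>0\})$. Then $K_R^\pm\le K_R\le L$.

## 3 A two-sided certificate on the adversarial margin

We relax the perturbation to a mean $\mu$ and a second-moment matrix $Q$. Each unit then chooses its own random variable $Z_j$ consistent with them:
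$$
\begin{aligned}
f_{\rm mom}(x)=\sup\quad & f(x)+a_0^\top\mu+\tfrac12\textstyle\sum_j v_j\,\mathbb E\psi_j(Z_j)\\
\text{subject to}\quad & Q\succeq\mu\mu^\top,\quad Q_{ii}=\epsilon^2,\\
&\mathbb EZ_j=W_j^\top\mu,\quad \mathbb EZ_j^2\le\|W_j\|_Q^2,\quad |Z_j|\le\epsilon\|W_j\|_1 .
\end{aligned}\tag{4}
$$
For ReLU, this program strengthens two known relaxations (Section 5). Our contribution is the following guarantee.

**Theorem 1.** *For every network, input and radius, $F(\epsilon)\le f_{\rm mom}(x)\le f_{\rm SDP}(x)$ and*
$$f_{\rm mom}(x)\le F(\epsilon)+0.97\,\epsilon K_1. \tag{a}$$
*If $\sigma$ is convex, then also, for every $R>1$,*
$$f_{\rm mom}(x)\le F(\epsilon)+\epsilon\min\{\tfrac45K_1,\ K_1^+\}, \tag{b}$$
$$f_{\rm mom}(x)\le F(R\epsilon)+\big(\tfrac12+e^{-2(R-1)^2/\pi}\big)\,\epsilon K_R, \tag{c}$$
$$f_{\rm mom}(x)\le F(R\epsilon)+\epsilon\min\{K_R^+,K_R^-\}+\frac{\sqrt\pi}{R-1}\,\epsilon K_R. \tag{d}$$

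The proof turns a feasible point of (4) into an attack close to $\mu+\beta G$, where $G$ is Gaussian with covariance $Q-\mu\mu^\top$. We first choose the scale $\beta$ by studying one hidden unit (Section 3.1). Next we move each coordinate into the allowed interval while keeping its mean (Section 3.2). Finally we sum the errors (Section 3.3).

The first two steps both use
$$4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}=2\varphi(t)/\gamma. \tag{5}$$
To see this, note that the left side is the probability that a standard planar Gaussian falls outside the square $[-|t|,|t|]^2$. The right side is the probability that it falls outside the inscribed disc.

### 3.1 One hidden unit

**Lemma 1.** *Let $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1$, and let $\psi$ be 1-Lipschitz. Then*
$$-\kappa^-\le\mathbb E\psi(\xi)-\mathbb E\psi(\beta g)\le\kappa^+$$
*in each of the following cases.*

| Case | $\psi$ | $\beta$ | $\kappa^+$ | $\kappa^-$ |
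|---|---|---|---|---|
| (i) | convex | $\sqrt{\pi/8}$ | $1/2$ | $1/2$ |
| (ii) | convex | $0$ | $1$ | $0$ |
| (iii) | convex | independent of $g$, with density $r^{-3}e^{-1/(2r^2)}$ on $r>0$ | $0$ | $1$ |
| (iv) | arbitrary | $1/5$ | $0.9$ | $0.9$ |

*Proof.* A convex 1-Lipschitz $\psi$ is an affine function plus $\int(|z-c|-|c|)\,d\nu(c)$, where $\nu=\psi''/2$ is a nonnegative measure of mass at most one. Both $\xi$ and $\beta g$ have mean zero. So in (i)–(iii) it suffices to treat $\psi(z)=|z-c|$. By Jensen's inequality,
$$|c|\le\mathbb E|\xi-c|\le\sqrt{1+c^2}\le|c|+1. \tag{6}$$
This gives (ii). For the other two cases, let $H(c)=\mathbb E|\beta g-c|$.

In case (i), $H(0)=\beta\gamma=\frac12$, so $H(c)\le|c|+\frac12$. By (6), it remains to show that $H(c)\ge\sqrt{1+c^2}-\frac12$. For $|c|\ge\frac34$ this follows from $H(c)\ge|c|$. For $|c|\le\frac34$, we use $H'(0)=0$ and
$$H''(c)=\tfrac4\pi e^{-4c^2/\pi}\ge\tfrac4\pi-\tfrac{16}{\pi^2}c^2.$$
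Integrating twice gives
$$H(c)\ge\tfrac12+c^2\Big(\tfrac2\pi-\tfrac{4c^2}{3\pi^2}\Big)\ge\tfrac12+\tfrac{c^2}2\ge\sqrt{1+c^2}-\tfrac12,$$
because $\frac2\pi-\frac3{4\pi^2}>\frac12$.

In case (iii), the substitution $u=1/r$ shows that $\beta g$ has density
$$\frac1{\sqrt{2\pi}}\int_0^\infty u^2e^{-u^2(1+z^2)/2}\,du=\tfrac12(1+z^2)^{-3/2}.$$
Thus $H(0)=1$, $H'(0)=0$ and $H''(c)=(1+c^2)^{-3/2}$. It follows that $H(c)=\sqrt{1+c^2}$, and (6) gives the claim.

In case (iv), realize $\xi$ as a nondecreasing function of $g$. It suffices to show that $\mathbb E|\xi-g/5|\le0.9$. We have
$$\xi=\int_{\mathbb R}\big(\mathbf 1[\xi>y]-\Pr[\xi>y]\big)\,dy.$$
Every nonzero integrand is a centered indicator of an event $\{g>t\}$. Its $L_1$ norm is $2\Phi(t)(1-\Phi(t))$, and its covariance with $g$ is $\varphi(t)$. So (5) gives $\mathbb E[\xi g]\ge\gamma\,\mathbb E|\xi|$.

If $\mathbb E|\xi|\le0.74$, then $\mathbb E|\xi-g/5|\le0.74+\gamma/5<0.9$. Otherwise, $\mathbb E(\xi-g/5)^2\le1.04-0.4\cdot0.74\,\gamma<0.81$. ∎

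### 3.2 One input coordinate

**Lemma 2.** *Let $u\in[-1,1]$, $s=\sqrt{1-u^2}$, $\beta>0$ and $\tau\in(0,1)$. There is a function $D$ of $g$, with values in $[-1,1]$ and mean $u$, such that*
$$\mathbb E(D-u-\beta sg)^2\le\max\Big\{\frac{\beta^2}{4\tau\gamma},\ \tau-\beta\Big\}^2+\frac{\pi\tau^4}8 .$$
*The right side is less than $0.3^2$ for $(\beta,\tau)=(\sqrt{\pi/8},\frac12)$, and less than $0.07^2$ for $(\beta,\tau)=(\frac15,\frac14)$.*

*Proof.* If $s=0$, take $D=u$. Otherwise choose $t$ with $2\Phi(t)-1=u$, and let $h(g)=\mathrm{sign}(g+t)$. This function has mean $u$, variance $s^2$, and first Hermite coefficient $I=2\varphi(t)$. By (5) and Cauchy–Schwarz, $\gamma s^2\le I\le s$.

Set $D=\mathbb E_{g'}h(\tau g+\sqrt{1-\tau^2}\,g')$, where $g'$ is an independent copy of $g$. This multiplies the $k$th Hermite coefficient by $\tau^k$. Hence
$$\mathbb E(D-u-\beta sg)^2\le(\beta s-\tau I)^2+\tau^4(s^2-I^2).$$
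The claim follows from three estimates:
$$\beta s-\tau I\le\beta s-\tau\gamma s^2\le\frac{\beta^2}{4\tau\gamma},\qquad \tau I-\beta s\le(\tau-\beta)_+,\qquad s^2-I^2\le s^2-\gamma^2s^4\le\frac\pi8.$$
The two numerical values are below $0.086$ and $0.0041$, respectively. ∎

When the attack may use a larger interval, clipping is enough. For $t\ge0$ we have
$$\mathbb E(|g|-t)_+^2=2\int_0^\infty z^2\varphi(t+z)\,dz\le e^{-t^2/2}. \tag{7}$$

### 3.3 Two-layer networks

*Proof of Theorem 1.* By rescaling, assume $\epsilon=1$.

Any $\delta\in[-1,1]^d$ gives a feasible point of (4) with value $f(x+\delta)$: take $\mu=\delta$, $Q=\delta\delta^\top+\mathrm{diag}(1-\delta_i^2)$ and $Z_j=W_j^\top\delta$. Hence $F(1)\le f_{\rm mom}(x)$.

At any feasible point, $a_0^\top\mu\le\|a_0\|_Q$ and $\frac12v_j\mathbb E\psi_j(Z_j)\le\frac12|v_j|\,\mathbb E|Z_j|\le\|a_j\|_Q$. Hence $f_{\rm mom}(x)\le f_{\rm SDP}(x)$.

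Now fix a feasible point with objective value $\mathrm{val}$. Let $\Sigma=Q-\mu\mu^\top$ and $G\sim N(0,\Sigma)$. Take $\beta$ from a case of Lemma 1 that applies to $\sigma$, independently of $G$. Suppose that $\delta$ is a random vector satisfying
$$\|\delta\|_\infty\le R,\qquad \mathbb E\delta=\mu,\qquad \mathbb E\big[(\delta_i-\mu_i-\beta G_i)^2\mid\beta\big]\le\rho(\beta)^2\ \text{ for all }i.$$
We compare $\mathrm{val}$ with the expectation of (2), term by term.

The linear terms agree. So do the terms with $j\notin J_R$, because $Z_j$ and $W_j^\top\delta$ have the same mean and lie in an interval on which $\psi_j$ is affine.

For $j\in J_R$, let $s=\|W_j\|_\Sigma$ and write $Z_j=W_j^\top\mu+s\xi$, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1$. Apply Lemma 1 to $z\mapsto\psi_j(W_j^\top\mu+sz)/s$ to obtain
$$\tfrac12v_j\big(\mathbb E\psi_j(Z_j)-\mathbb E\psi_j(W_j^\top(\mu+\beta G))\big)\le\kappa^{\mathrm{sign}(v_j)}\|a_j\|_\Sigma.$$
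(If $s=0$, both sides vanish.) Replacing $\mu+\beta G$ by $\delta$ changes the left side by at most $\mathbb E|a_j^\top(\delta-\mu-\beta G)|$. We sum over $j$ and apply (3) conditionally on $\beta$:
$$\mathrm{val}-F(R)\le\mathrm{val}-\mathbb Ef(x+\delta)\le\sum_{j\in J_R}\kappa^{\mathrm{sign}(v_j)}\|a_j\|_\Sigma+K_R\,\mathbb E\rho(\beta). \tag{8}$$
Since $\Sigma\succeq0$ and $\Sigma_{ii}\le1$, we have $\sum_{j\in S}\|a_j\|_\Sigma\le K(S)$ for every $S$. It remains to choose $\delta$.

*Same radius.* We have $\Sigma_{ii}=1-\mu_i^2$, so Lemma 2 defines $\delta_i\in[-1,1]$ as a function of $G_i$. Case (iv) of Lemma 1 then bounds (8) by $(0.9+0.07)K_1$, which is (a). Case (i) bounds it by $(0.5+0.3)K_1$. Case (ii), with $\delta=\mu$, bounds it by $K_1^+$. Together these two bounds give (b).

*Larger radius.* Let $\delta_i$ be $\mu_i$ plus the clipping of $\beta G_i$ to $[-(R-1),R-1]$. By symmetry $\mathbb E\delta=\mu$. By (7), we may take $\rho(\beta)=\beta e^{-(R-1)^2/(4\beta^2)}$. Case (i) now gives (c). In case (iii),
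$$\mathbb E\rho(\beta)\le\int_0^\infty r^{-2}e^{-(R-1)^2/(4r^2)}\,dr=\frac{\sqrt\pi}{R-1}.$$
This gives (d) with $K_R^-$ in place of the minimum. The version with $K_R^+$ follows from (b). ∎

The constraint $|Z_j|\le\epsilon\|W_j\|_1$ was used only to discard the units outside $J_R$. Let $f_{\rm free}(x)$ be the value of (4) without it. Then Theorem 1 also holds for $f_{\rm free}$, with $J_R$ replaced by $\{1,\dots,m\}$. In particular, $f_{\rm free}$ satisfies the same bounds on looseness.

**Several classes.** Apply the theorem to the margin $f^{iy}$ of each incorrect class $i$ over the label $y$, with its own constant $L^{iy}$. For a convex activation, one of two things happens. Either $x$ is certified, or for some $i$ an allowed perturbation achieves $f^{iy}\ge-\frac45\epsilon L^{iy}$.

## 4 Computing the certificate

**General activations.** Suppose that $\sigma$ can be evaluated in polynomial time, and put $u_j=\epsilon\|W_j\|_1$. Restrict $Z_j$ to the grid $\{ku_j/N:k\in\mathbb Z,\ |k|\le N\}$, and allow its second moment an extra $u_j^2/N^2$. The result is a semidefinite program in $\mu$, $Q$ and the grid probabilities.

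Unbiased rounding to the two nearest grid points maps a feasible point of (4) to a feasible point of this program. Conversely, shrinking each $Z_j$ toward its mean restores the constraints of (4). Each operation moves $Z_j$ by at most $u_j/N$ in $L_2$. So the two values differ by at most
$$\frac\epsilon N\sum_{j\ge1}\|a_j\|_1\le\frac{\sqrt d}N\,\epsilon L,$$
where we took $Q=I$ in the definition of $L$. An upper bound on $f_{\rm mom}$ with error $\eta\epsilon L$ is therefore computable in time polynomial in the input size and $1/\eta$.

**Reusing one dual solution.** An attraction of $f_{\rm SDP}$ is that its program is solved only once per network. For ReLU we can nearly keep this property. A *pass* consists of one multiplication by $W$, one by $W^\top$, and $O(d+m)$ further arithmetic operations.

**Theorem 2.** *Let $\sigma$ be ReLU, and suppose that the dual of the program defining $L$ has been solved within a factor of two. Given $x$, $\epsilon$ and $\eta,\zeta\in(0,\frac12)$, a randomized algorithm uses $(\log(2dm/\zeta)/\eta)^{O(1)}$ passes and returns $U$ such that, with probability at least $1-\zeta$,*
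$$F(\epsilon)\le U\le f_{\rm free}(x)+\eta\,\epsilon L.$$

*Proof.* **Preconditioning.** The dual solution provides positive numbers $p_j,r_i$ with $\frac12(\sum p_j+\sum r_i)\le2L$ and
$$\sum_{j=0}^m s_ja_j^\top t\le\frac12\sum_jp_js_j^2+\frac12\sum_ir_it_i^2\qquad\text{for all real }s,t.$$
Replacing $(p,r)$ by $(cp,r/c)$ for a suitable $c>0$, we make the two sums equal. We rescale so that $\epsilon=1$ and both sums equal $1$. Then $L\ge\frac12$, so it suffices to achieve error $O(\eta)$.

By homogeneity of ReLU, there are vectors $w_j=\pm a_j/p_j$ and numbers $c_j$ such that
$$f(x+\delta)-f(x)=\sum_{j=0}^mp_j\chi_j(w_j^\top\delta),$$
where $\chi_0(z)=z$ and $\chi_j(z)=\pm(|c_j+z|-|c_j|)$ for $j\ge1$. Optimizing over $s$ in the dual inequality gives
$$\sum_jp_j(w_j^\top t)^2\le\sum_ir_it_i^2. \tag{9}$$

**Bounded quadratic majorants.** Let $(\mu,Q)$ be feasible. Fix a unit and drop its index. Put $u=w^\top\mu$ and $t=\|w\|_Q^2$. We choose a convex quadratic $q(z)=\nu+\alpha z+\lambda z^2\ge\chi(z)$, together with a variable $Z$ of mean $u$ and second moment at most $t$.

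- For unit $0$, take $q(z)=z$ and $Z=u$.
- If $|c|\ge1/\eta$, take $q(z)=\chi'(0)z+\eta z^2/2$ and $Z=u$. Here $|\chi(z)-\chi'(0)z|\le2(|z|-|c|)_+\le\eta z^2/2$.
- If $|c|<1/\eta$ and $\chi$ is concave, take a tangent line at $u$ and $Z=u$.
- If $|c|<1/\eta$ and $\chi$ is convex, let $h_0=\sqrt{c^2+2cu+t}$, and let $h$ be its clipping to $[\eta,1/\eta]$. Take $q(z)=\frac{(c+z)^2}{2h}+\frac h2-|c|$. Let $c+Z$ take the values $\pm h_0$ with mean $c+u$.

In every case the coefficients of $q$ have absolute value at most $B=\eta^{-3}$, and
$$\nu+\alpha u+\lambda t\le\mathbb E\chi(Z)+\eta(1+t). \tag{10}$$
In the last case, this holds because the excess is $(h-h_0)^2/(2h)$ and $h_0\le|c|+\sqrt t$.

For $y=(y_0,\delta)$, define the quadratic forms
$$M(y)=\sum_jp_j\big(\nu_jy_0^2+\alpha_jy_0\,w_j^\top\delta+\lambda_j(w_j^\top\delta)^2\big),\qquad N(y)=\sum_{i=0}^d\pi_iy_i^2,$$
where $\pi_0=\frac12$ and $\pi_i=r_i/2$. We identify forms with symmetric matrices. By (9), $|M(y)|\le3B\,N(y)$. By (9) and (10), the matrix $X'=\begin{pmatrix}1&\mu^\top\\ \mu&Q\end{pmatrix}$ satisfies
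$$\langle M,X'\rangle\le\Delta+2\eta,\qquad\text{where }\Delta=f_{\rm free}(x)-f(x).$$

**Penalizing the diagonal.** Suppose we are given $X\succeq0$ with positive diagonal and $\langle N,X\rangle=1$. Normalize its Gram vectors to length one to obtain $X'$, and construct $M$ from $X'$ as above.

Put $D=\sum_i\pi_i|X_{ii}-1|$. The two families of Gram vectors have $\pi$-weighted norm $1$. Their weighted distance is at most $\sqrt D$, since $(\sqrt z-1)^2\le|z-1|$. Therefore
$$\langle M,X-X'\rangle\le6B\sqrt D\le\eta+9B^2D/\eta.$$
Define
$$A(y)=M(y)+\frac{9B^2}\eta\sum_i\pi_i\,\mathrm{sign}(X_{ii}-1)\,\big(N(y)-y_i^2\big).$$
Then $\langle A,X\rangle\le\Delta+3\eta$, and $|A(y)|\le B'N(y)$ with $B'=21\eta^{-7}$.

Any average $\bar A$ of such forms gives a valid certificate:
$$F(1)\le f(x)+\lambda_{\max}(N^{-1/2}\bar AN^{-1/2}). \tag{11}$$
Indeed, the corresponding average $\bar M(1,\delta)$ majorizes $f(x+\delta)-f(x)$ and is convex in $\delta$. Its maximum over the cube is attained at a vertex, where $\bar A=\bar M$ and $N=1$.

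**The iteration.** We use matrix multiplicative weights (Arora & Kale, 2007), in coordinates where $N$ is the identity. Let $X_k$ be the trace-one multiple of $e^{S_k}$, where $S_k=\theta\sum_{l<k}A_l$. For any symmetric matrices with $\|A_k\|\le B'\le1/\theta$, the standard regret bound is
$$\lambda_{\max}\Big(\frac1T\sum_{k\le T}A_k\Big)\le\frac1T\sum_{k\le T}\langle A_k,X_k\rangle+\theta B'^2+\frac{\ln(d+1)}{\theta T}.$$
Take $\theta=\eta/B'^2$ and $T=\lceil B'^2\eta^{-2}\ln(d+1)\rceil$. The last two terms then sum to at most $2\eta$.

We construct $A_k$ from a sketch $\hat X_k$, the trace-one multiple of $E\Gamma\Gamma^\top E$. Put $\tau=\eta/B'$. The matrix $E$ is a Taylor polynomial for $e^{S_k/2}$ with relative error $\tau$ on the spectrum, for which degree $O(\|S_k\|+\log(1/\tau))$ suffices. The matrix $\Gamma$ is a fresh Gaussian matrix with $O(\tau^{-2}\log(dmT/\zeta))$ columns.

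Consider the squares of the $O(d+m)$ linear forms $y_i$, $w_j^\top\delta$ and $y_0\pm w_j^\top\delta$. By the chi-square tail bound and a union bound, with probability $1-\zeta/2$ their inner products with $X_k$ and with $\hat X_k$ agree within a factor $1\pm O(\tau)$ in all rounds. Every possible $A_k$ is a linear combination of these squares, and it stays $O(B')N$ when the coefficients are replaced by their absolute values. Hence
$$\langle A_k,X_k\rangle\le\langle A_k,\hat X_k\rangle+O(B'\tau)\le\Delta+O(\eta).$$
So the eigenvalue in (11) is at most $\Delta+O(\eta)$.

The matrix $S_k$ is stored as $O(d+m)$ coefficients, and multiplying a vector by it takes one pass. Forming $A_k$ takes $O(1)$ passes per column of the sketch. Finally, the power method applied to $\bar A+B'I$ estimates the eigenvalue within $\eta$, with probability $1-\zeta/2$ and within the stated number of passes. We return $f(x)$ plus this estimate plus $\eta$. ∎

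The bound (11) holds for every outcome of the sketches. Randomness affects the validity of $U$ only through the final eigenvalue estimate.

## 5 Comparison with other upper bounds

**Gradient bounds.** Take $f(x)=-|x|$, written with two ReLUs, at $x=0$. Then $F(R\epsilon)=0$, while $L$ and the exact local Lipschitz constant both equal $1$. So every certificate of the form "clean margin plus $\epsilon$ times a Lipschitz bound" has looseness at least $1$. This includes $f_{\rm QP}$, $f_{\rm SDP}$, and the spectral and Frobenius bounds.

**The linear programming bound.** Wong & Kolter (2018) replace the graph of each ReLU by its convex hull over the preactivation interval. The range constraint in (4) makes $f_{\rm mom}$ at least as tight.

The linear bound has unbounded looseness. For a $d\times d$ Hadamard matrix $H$, take $f(x)=\|Hx\|_1$ at $x=0$. The linear bound is $\epsilon d^2$. On the other hand, Cauchy–Schwarz gives $L\le d^{3/2}$, and so $F(R\epsilon)\le R\epsilon d^{3/2}$.

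**The input-dependent semidefinite bound.** For a ReLU with preactivation $z$, the program of Raghunathan et al. (2018b) requires $2\sigma(z)-z$ to have the same second moment as $z$ and mean at least $|\mathbb Ez|$. Its mean can thus be anywhere in $[\,|\mathbb Ez|,\sqrt{\mathbb Ez^2}\,]$. This is exactly the range allowed in $f_{\rm free}$. With one hidden layer the two programs therefore have the same value, and our looseness bounds and Theorem 2 apply to theirs.

## 6 Limits of efficient certification

We now show that the constant $\frac12$ and the Gaussian rate in (c) are optimal, as is the coefficient of the minimum in (d). Let $h_R=\mathbb E(|g|-2R)_+$. Note that $1>h_R\ge2\varphi(2R+2)=e^{-O(R^2)}$.

**Theorem 3.** *Fix $R\ge1$. For ReLU networks with one hidden layer and no biases, it is NP-hard to compute a number $U$ with*
$$F(\epsilon)\le U\le F(R\epsilon)+\Big(\frac12+\frac{h_R^2}{800}\Big)\epsilon L.$$
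*For each fixed $c\in(0,1)$, the same holds when the error term is $(1-c)\,\epsilon\min\{K_R^+,K_R^-\}+\frac c4\,\epsilon K_R$.*

Let $\kappa^*(R)$ be the infimum of the looseness at dilation $R$ over all polynomial-time certificates for ReLU networks with one hidden layer. Unless P = NP, Theorems 1 and 3 and the grid program of Section 4 give
$$\tfrac12<\kappa^*(1)\le\tfrac45,\qquad\qquad\kappa^*(R)=\tfrac12+e^{-\Theta(R^2)}\quad\text{as }R\to\infty.$$

### 6.1 Tools

**Smooth Label Cover.** An instance is a regular graph $(V,E)$ with a map $\pi_{eu}:[n]\to[k]$ for each edge $e$ and each endpoint $u$. A labeling $\ell:V\to[n]$ satisfies $e=(u,w)$ if $\pi_{eu}(\ell(u))=\pi_{ew}(\ell(w))$.

We use the following result of Guruswami et al. (2012), in the form given by Briët et al. (2015, Theorem 2.1). For all $\zeta,\iota>0$, there are constants $n,k$, and a constant $D$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). The instances have three further properties.

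- For each vertex $u$ and labels $i\ne i'$, at most an $\iota$ fraction of the edges $e$ at $u$ have $\pi_{eu}(i)=\pi_{eu}(i')$.
- Every fiber $\pi_{eu}^{-1}(l)$ has at most $D$ elements.
- Every set of $\theta|V|$ vertices spans at least $\theta^2|E|/2$ edges.

Call a family $(\alpha_u)_{u\in V}$ of vectors in $\mathbb R^n$ *consistent* if, for every edge $e=(u,w)$ and every $l\in[k]$,
$$\sum_{i\in\pi_{eu}^{-1}(l)}\alpha_u(i)=\sum_{i\in\pi_{ew}^{-1}(l)}\alpha_w(i).$$
The next lemma is the decoding argument of those two papers. Appendix A repeats its proof.

**Lemma 3.** *For every $\theta\in(0,1)$, one can choose $\zeta$ and $\iota$ so that the following holds. In a NO instance, every consistent family has fewer than $\theta|V|$ vertices with both $\|\alpha_u\|_2\le1/\theta$ and $\|\alpha_u\|_\infty\ge\theta$.*

**A central limit theorem.** Let $X_1,\dots,X_n$ be independent and identically distributed, with mean $0$ and variance $1$. The mean central limit theorem (Goldstein, 2010) gives, for every 1-Lipschitz $\psi$ and $\alpha\ne0$,
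$$\big|\mathbb E\psi(\alpha^\top X)-\mathbb E\psi(\|\alpha\|_2\,g)\big|\le\frac{\sum_i|\alpha_i|^3}{\|\alpha\|_2^2}\,\mathbb E|X_1|^3\le\|\alpha\|_\infty\,\mathbb E|X_1|^3. \tag{12}$$

### 6.2 The reduction

The network is built from the difference of two norms. They nearly agree on vectors with small coordinates, but on a standard basis vector one equals $1$ and the other is almost $0$. A third term penalizes attacks whose Gaussian tails would leave the ball.

*Proof of Theorem 3.* Fix a rational $h\in[h_R/2,h_R]$ and a rational $\lambda\in[0,1]$, and put $t=\lambda h$. Let $\eta>0$ be a small rational constant. Let $\omega$ be uniform on $\{\pm1\}^n$. Let $\xi\in\mathbb R^n$ have independent coordinates, equal to $\pm1/\eta$ with probability $\eta^2/2$ each and to $0$ otherwise. Thus
$$\mathbb E|\xi_i|=\eta,\qquad\mathbb E\xi_i^2=1,\qquad\mathbb E|\xi_i|^3=1/\eta.$$

**The network.** There is one input $\delta_u(\omega)$ for each $u\in V$ and $\omega\in\{\pm1\}^n$. We give the input space the inner product of the uniform distribution on pairs $(u,\omega)$. Project $\delta$ orthogonally onto the subspace of functions $(u,\omega)\mapsto\alpha_u^\top\omega$ with $\alpha$ consistent. The resulting $\alpha$ is a rational linear function of $\delta$, computable in polynomial time. Define
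$$f(\delta)=\frac{1+t}2\,\mathbb E_{u,\omega}|\alpha_u^\top\omega|-\frac{1-t}2\,\mathbb E_{u,\xi}|\alpha_u^\top\xi|-\lambda\,\mathbb E_{u,\omega}\big|\delta_u(\omega)-\alpha_u^\top\omega\big|.$$
Since $|z|=z_++(-z)_+$ and $n$ is constant, this is a ReLU network of polynomial size without biases. We take $x=0$ and $\epsilon=1$.

**The slack.** The units come in opposite pairs, so $a_0=0$. Given $Q\succeq0$ with $Q_{ii}\le1$, let $\delta$ be random with second-moment matrix $Q$. Put
$$P_1^2=\mathbb E\|\alpha_u\|_2^2,\qquad P_2^2=\mathbb E(\delta_u(\omega)-\alpha_u^\top\omega)^2,$$
where the expectations include $\delta$. Orthogonality gives $P_1^2+P_2^2\le1$. By Cauchy–Schwarz, the three groups of units contribute at most $\frac{1+t}2P_1$, $\frac{1-t}2P_1$ and $\lambda P_2$ to $\sum_j\|a_j\|_Q$. Hence $L\le\sqrt{1+\lambda^2}$. When $\lambda=0$, we also have $K_R^\pm\le\frac12$.

**YES instances.** For a satisfying labeling $\ell$, take $\delta_u(\omega)=\omega_{\ell(u)}$. This input lies in the subspace, and each $\alpha_u$ is a standard basis vector. Therefore
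$$F(1)\ge\frac{1+t}2-\eta. \tag{13}$$

**NO instances.** Let $\|\delta\|_\infty\le R$, so that $\mathbb E_u\|\alpha_u\|_2^2\le R^2$. We have $f(\delta)\le\mathbb E_u\Psi(\alpha_u)$, where
$$\Psi(\alpha)=\frac{1+t}2\,\mathbb E|\alpha^\top\omega|-\frac{1-t}2\,\mathbb E|\alpha^\top\xi|-\lambda\,\mathbb E(|\alpha^\top\omega|-R)_+\le\|\alpha\|_2.$$
Vertices with $\|\alpha_u\|_2>1/\theta$ contribute at most $\theta R^2$ to this average. The vertices counted in Lemma 3 contribute at most $\sqrt\theta R$, by Cauchy–Schwarz.

Every other vertex has $\|\alpha_u\|_\infty<\theta$. With $r=\|\alpha_u\|_2$, inequality (12) gives
$$\Psi(\alpha_u)\le t\gamma r-\lambda\,\mathbb E(r|g|-R)_++O(\theta/\eta).$$
If $r\ge\frac12$, then $\lambda\,\mathbb E(r|g|-R)_+\ge\lambda rh_R\ge tr$, so the first two terms sum to at most $0$. If $r\le\frac12$, they sum to at most $t\gamma/2\le0.4t$. Choosing $\theta$ small in terms of $\eta$ and $R$, we obtain
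$$F(R)\le0.4t+\eta. \tag{14}$$

**Parameters.** By (13) and (14), a certificate whose error term is less than $\frac12+\frac t{10}-2\eta$ distinguishes YES from NO instances.

For the first claim, take $\lambda=h/5$. Then $t/10=0.02h^2$ and $L\le1+0.02h^2$. Since $h_R^2/800\le0.005h^2$, the error term is at most
$$\big(\tfrac12+0.005h^2\big)\big(1+0.02h^2\big)\le\tfrac12+0.016h^2.$$
So $\eta=0.001h^2$ suffices.

For the second claim, take $\lambda=0$. The error term is at most $\frac{1-c}2+\frac c4=\frac12-\frac c4$, so any $\eta<c/8$ suffices. ∎

## 7 Discussion

We have strengthened the one-sided bound of Raghunathan et al. (2018a) to a two-sided one. For ReLU networks, we have also determined the limiting fraction of their slack that an efficient certificate must lose.

**Related work.** The closest guarantee is that of Wang et al. (2022), which compares $f_{\rm SDP}$ with $f_{\rm QP}$ rather than with an attack. The closest relaxations are those of Raghunathan et al. (2018b) and Wong & Kolter (2018). Fazlyab et al. (2022) describe general activations by quadratic constraints, and Dathathri et al. (2020) solve such relaxations by first-order eigenvalue methods.

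Zhang (2020) and Azuma et al. (2025) prove exactness of semidefinite relaxations in special cases. Anderson et al. (2021) bound the error of the linear relaxation by a weighted sum of preactivation widths. As in the Hadamard example of Section 5, that sum can exceed $\epsilon L$ by a factor of order $\sqrt d$. Awasthi et al. (2019) study attacks with an enlarged radius and prove a guarantee for quadratic classifiers. They also round a semidefinite program for two-layer networks, with guarantees only under regularity conditions on its solution.

**Origins of the techniques.** Clipped Gaussian rounding appears in Charikar & Wirth (2004), and Khot & O'Donnell (2009) proved its optimality for quadratic programming. Bounding a rounding residual by the semidefinite value goes back to proofs of Grothendieck's inequality (Rietz, 1974; Alon & Naor, 2006). The upper bound $\sqrt{1+c^2}$ in (6) is the moment bound of Scarf (1958). The law in Lemma 1(iii) is a scaled Student distribution, whose extremal property is known in the theory of stochastic orders. The sketched iteration in Section 4 follows Arora & Kale (2007). The consistent subspace and its decoding are due to Guruswami et al. (2012) and Briët et al. (2015), and the latter also use the norm $\mathbb E|\alpha^\top\omega|$.

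**What remains open.** We do not know the exact value of $\kappa^*(1)$, and we have not optimized the constant $0.97$ for nonconvex activations. The polynomial in Theorem 2 has high degree, so that result is asymptotic, and we report no experiments. All of our guarantees are for one hidden layer.

## Appendix A: Decoding a labeling

We prove Lemma 3, following Briët et al. (2015, Section 3.3). Set $\zeta=\theta^{10}/64$, which determines $D$. Then set $M=16D^2/\theta^4$ and $\iota=\theta^2/(4M^2)$.

Suppose that the set $V_0$ of vertices with $\|\alpha_u\|_2\le1/\theta$ and $\|\alpha_u\|_\infty\ge\theta$ has at least $\theta|V|$ elements. For $u\in V_0$, let
$$S_u=\{i:|\alpha_u(i)|\ge\theta/2\},\qquad T_u=\{i:|\alpha_u(i)|\ge\theta/(4D)\}.$$
The bound on $\|\alpha_u\|_2$ gives $|S_u|\le4/\theta^4$ and $|T_u|\le M$.

At least a $\theta^2/2$ fraction of the edges lie inside $V_0$. By a union bound, at most an $\iota M^2=\theta^2/4$ fraction of all edges $e$ have an endpoint $u\in V_0$ at which $\pi_{eu}$ is not injective on $T_u$. So at least a $\theta^2/4$ fraction of the edges lie inside $V_0$ and have this injectivity at both ends.

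Fix such an edge $e=(u,w)$. Choose $i$ with $|\alpha_u(i)|\ge\theta$, and let $l=\pi_{eu}(i)$. The other elements of $\pi_{eu}^{-1}(l)$ lie outside $T_u$. Hence the sum of $\alpha_u$ over this fiber has absolute value at least $3\theta/4$. By consistency, so does the sum of $\alpha_w$ over $\pi_{ew}^{-1}(l)$.

In the latter sum, the elements outside $T_w$ contribute at most $\theta/4$ in absolute value, and at most one element lies in $T_w$. That element must therefore exist and belong to $S_w$. Thus some pair of labels in $S_u\times S_w$ satisfies $e$.

Now label each $u\in V_0$ by an independent uniform element of $S_u$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\frac{\theta^2}4\cdot\frac{\theta^8}{16}=\zeta$, which is impossible in a NO instance. ∎
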